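\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{mdframed}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\hess}{Hess}
\newcommand{\op}{\mathrm{op}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{A Short Complexity Proof for an Adaptive Cubic Regularization\\ quasi-Newton Method on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the complexity theorem of Louzeiro, Silva, Yuan and Zhang. Their Riemannian quasi-Newton method with cubic regularization finds a gradient of norm at most $\epsilon_g$ in $\mathcal O(\epsilon_g^{-3/2})$ iterations, and an approximate second-order stationary point in $\mathcal O(\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\})$ iterations. The nonmonotone acceptance test of the method is read as the decrease of a potential, after which every bound follows from one count of long steps. The algorithm is unchanged, no hypothesis is added, and no constant in the complexity bounds is larger. The exponential map and general retractions are handled by the same argument.

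\medskip
\noindent\textbf{Key words:} cubic regularization $\cdot$ Riemannian optimization $\cdot$ inexact derivatives $\cdot$ complexity.
\end{abstract}

\section{Introduction}

The purpose of this paper is to simplify the complexity analysis of the Riemannian quasi-Newton method with cubic regularization (R-NMCR) of Louzeiro, Silva, Yuan and Zhang \cite{LSYZ}. The method addresses the problem
\begin{equation}\label{eq:prob}
\min_{p\in\cM} f(p),
\end{equation}
in which $\cM$ is a Riemannian manifold and $f\colon\cM\to\mathbb R$ is twice continuously differentiable but need not be convex.

We begin with the case $\cM=\mathbb R^n$. Nesterov and Polyak \cite{NP} proved that adding a cubic term to Newton's model yields a gradient of norm at most $\epsilon$ within $\mathcal O(\epsilon^{-3/2})$ iterations. Cartis, Gould and Toint \cite{CGT1,CGT2} kept this order with an adaptive weight on the cubic term and inexact Hessians. Wang, Zhou, Liang and Lan \cite{WZLL} allowed derivative errors that are controlled by the \emph{previous} step. The cost may then increase, and stationarity depends on two consecutive steps. Their proof sums the cubed step lengths and selects the consecutive pair with the smallest sum. Grapiglia, Gon\c calves and Silva \cite{GGS} made the weight adaptive in this setting by means of a nonmonotone acceptance test, and they use the same selection.

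For a fixed weight, chosen from known problem constants, Chen, Hu, Li, Wang and Zhou \cite[Proposition 2]{CHLWZ} instead showed that the cost plus a multiple of the cubed previous step is a decreasing potential. Doikov and Grapiglia \cite{DG} analyze a different adaptive scheme, whose difference intervals and acceptance test depend on $\epsilon$.

{\bf Related works on manifolds:} Cubic regularization was extended to \eqref{eq:prob} in \cite{ZZ,ABBC}. Agarwal, Boumal, Bullins and Cartis \cite{ABBC} identified suitable regularity conditions, both for the exponential map and for general retractions. Other inexact cubic methods are studied in \cite{LW}, and a finite-difference gradient method in \cite{TMG}.

R-NMCR combines the framework of \cite{ABBC} with a test of the kind used in \cite{GGS}. The main result of \cite{LSYZ} consists of three explicit iteration bounds: a first-order bound for the exponential map (Theorem~2 there), a first-order bound for retractions (Theorem~3), and a bound for the least Hessian eigenvalue (Theorem~4). Each is derived separately from the smallest-pair lemma \cite[Lemma 4]{GGS}. We know of no other proof of these bounds.

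{\bf Our contributions:} All three bounds are proved from the definition of the algorithm, without using any lemma of \cite{LSYZ} or \cite{GGS}. The proof is shorter for three reasons.
\begin{itemize}
\item[(i)] The trial weight is used as the variable in place of the backtracking counter. One estimate then gives both termination of the inner loop and boundedness of the weights, with no case analysis.
\item[(ii)] The acceptance test is \emph{equivalent} to the decrease of a potential by the weighted cubes of two consecutive steps. This removes the smallest-pair lemma, and with it the auxiliary index and the fixed horizon carried through each proof in \cite{LSYZ}.
\item[(iii)] The two first-order theorems need only one scalar inequality, which is common to both. They become one theorem with a proof of a few lines.
\end{itemize}
The conclusions are also slightly stronger, because they bound the total number of nonstationary iterates in the whole run. This gives the simultaneous first- and second-order bound at once. In \cite{LSYZ} that bound is deduced from corollaries which do not hold as stated (Remark~\ref{rem:example}).

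The form of the potential is taken from \cite{CHLWZ}. What we observe is that, once its coefficient follows the adaptive weight, its decrease is exactly the test that R-NMCR performs. The one-step estimates (a Taylor bound, a triangle inequality and an eigenvalue perturbation) are standard, and they appear in similar form in \cite{NP,WZLL,LSYZ}. Counting long steps is the classical device for monotone methods \cite{CGT2,ABBC}.

Section 2 fixes the notation. Section 3 states the method and bounds its weights, and Section 4 completes the proof of the complexity bounds. Section 5, on which that proof does not depend, treats finite differences. Section 6 concludes.

\section{Preliminary}

We follow the notation of \cite{AMS,Boumal}. The manifold $\cM$ has finite dimension $n\ge1$ and is connected and complete. Its tangent space $\T_p\cM$ carries the inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$. The operator norm is $\|\cdot\|_{\op}$. The Riemannian gradient and Hessian are written $\grad f$ and $\hess f$, while $\nabla$ is the ordinary gradient of a function on a tangent space.

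A \emph{retraction} is a smooth map $(p,v)\mapsto\R_p(v)$ from the tangent bundle to $\cM$ with $\R_p(0)=p$ and $\frac{d}{dt}\R_p(tv)|_{t=0}=v$. The exponential map $\exp$ is an example. Parallel transport along $t\mapsto\exp_p(tv)$, $0\le t\le1$, is a linear isometry, denoted by $\mathrm P_v$.

The least eigenvalue of a self-adjoint operator is $\lambda_{\min}(A)=\min_{\|u\|=1}\langle Au,u\rangle$, so
\begin{equation}\label{eq:weyl}
\lambda_{\min}(A)\ge\lambda_{\min}(A')-\|A-A'\|_{\op}.
\end{equation}
For $r,s\ge0$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
\max\{r^2s,\;rs^2\}\le\tfrac23\,(r^3+s^3).
\end{equation}

\section{The Riemannian quasi-Newton Method}

We now state the method of \cite{LSYZ} and show that it is well defined. The constants $\kappa_g,\kappa_{\B}\ge0$ are fixed throughout a run, and the user does not have to know them.

\begin{mdframed}
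\textbf{Algorithm 1: R-NMCR \cite{LSYZ}}\\[0.2cm]
\textbf{Step 0.} The data are a retraction $\R$, a point $p_1\in\cM$, a tangent vector $v_0\ne0$, and numbers $\sigma_1>0$, $\theta\ge0$. Put $k=1$.\\
\textbf{Step 1.} Put $\sigma=\max\{\sigma_1,\sigma_k/2\}$.\\
\textbf{Step 1.1.} Take $g\in\T_{p_k}\cM$ and a self-adjoint operator $\B$ on $\T_{p_k}\cM$ with
\begin{equation}\label{eq:err}
\|\grad f(p_k)-g\|\le\kappa_g\frac{\sigma_k}{\sigma}\|v_{k-1}\|^2,\qquad
\|\hess f(p_k)-\B\|_{\op}\le\kappa_{\B}\frac{\sigma_k}{\sigma}\|v_{k-1}\|.
\end{equation}
\textbf{Step 1.2.} For $m(u)=f(p_k)+\langle g,u\rangle+\frac12\langle\B[u],u\rangle+\frac{\sigma}{3}\|u\|^3$, find $v\in\T_{p_k}\cM$ with
\begin{equation}\label{eq:sub}
m(v)\le f(p_k)\qquad\text{and}\qquad\|\nabla m(v)\|\le\theta\|v\|^2.
\end{equation}
In the second-order version of the method, require in addition
\begin{equation}\label{eq:sub2}
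\lambda_{\min}(\B)\ge-\sigma\|v\|-\theta\|v_{k-1}\|.
\end{equation}
\textbf{Step 1.3.} Accept $v$ and go to Step 2 if
\begin{equation}\label{eq:test}
f(\R_{p_k}(v))-f(p_k)\le\frac{\sigma_k}{24}\|v_{k-1}\|^3-\frac{\sigma}{12}\|v\|^3.
\end{equation}
If not, double $\sigma$ and repeat from Step 1.1.\\
\textbf{Step 2.} Put $v_k=v$, $p_{k+1}=\R_{p_k}(v_k)$ and $\sigma_{k+1}=\sigma$. Increase $k$ by one and go to Step 1.
\end{mdframed}

\begin{remark}
This is \cite[Algorithm 1]{LSYZ} after the substitution $\sigma=2^{\alpha-1}\sigma_k$, where $\alpha$ is the backtracking counter. There the first trial uses the least integer $\alpha\ge0$ with $2^{\alpha-1}\sigma_k\ge\sigma_1$. This agrees with Step~1 because $\sigma_k/\sigma_1\in\{1,2,4,\dots\}$. Self-adjointness of $\B$ is implicit in \cite{LSYZ}. It is no restriction, since symmetrizing $\B$ preserves $m$ and \eqref{eq:err}.

Step~1.2 can always be carried out. The coercive function $m$ has a global minimizer $v$, and any such $v$ satisfies $\nabla m(v)=0$ and $\lambda_{\min}(\B)\ge-\sigma\|v\|$ \cite[Theorem 3.1]{CGT1}. The results below hold for every admissible choice of $g$, $\B$ and $v$.
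\end{remark}

Write $\hat f_k=f\circ\R_{p_k}$. The first two assumptions are those of \cite{LSYZ}.

\begin{assumption}\label{A1}
The function $f$ is bounded below on $\cM$ by a number $f_{\low}$.
\end{assumption}

\begin{assumption}\label{A2}
For some $L\ge0$, every $k$ and every $u\in\T_{p_k}\cM$,
\[
\Big|\hat f_k(u)-f(p_k)-\langle\grad f(p_k),u\rangle-\tfrac12\langle\hess f(p_k)[u],u\rangle\Big|\le\frac L6\|u\|^3.
\]
\end{assumption}

The following constants are used throughout. The last two are the ones in the bounds of \cite{LSYZ}.
\begin{equation}\label{eq:const}
\kappa\coloneqq2\kappa_g+\kappa_{\B},\qquad
\sigma_{\max}\coloneqq\sigma_1+2L+24\kappa,\qquad
C\coloneqq\frac{48(f(p_1)-f_{\low})}{\sigma_1}+2\|v_0\|^3.
\end{equation}
By Step 1, all weights are at least $\sigma_1$, and $\sigma_k/\sigma\le2$ in every trial.

\begin{theorem}\label{thm:weights}
Under Assumption~\ref{A2}, every trial with $\sigma\ge\max\{L,8\kappa\}$ is accepted. Hence each iteration ends after finitely many trials, and
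\begin{equation}\label{eq:weights}
\sigma_k+2\kappa\le\sigma_{\max}\qquad\text{for all }k\ge1.
\end{equation}
\end{theorem}

\begin{proof}
Let $\sigma\ge\max\{L,8\kappa\}$, $r=\|v_{k-1}\|$ and $s=\|v\|$. Then
\begin{align*}
\hat f_k(v)-f(p_k)\le\hat f_k(v)-m(v)
&\le\frac{\sigma_k}{\sigma}\Big(\kappa_gr^2s+\frac{\kappa_{\B}}2rs^2\Big)+\Big(\frac L6-\frac\sigma3\Big)s^3\\
&\le\frac{\sigma_k}{24}(r^3+s^3)-\frac\sigma6s^3 .
\end{align*}
The first line uses \eqref{eq:sub}, Assumption~\ref{A2} and \eqref{eq:err}. The second uses \eqref{eq:amgm}, $\kappa/3\le\sigma/24$ and $L\le\sigma$. Since $\sigma_k\le2\sigma$, the test \eqref{eq:test} holds.

The variable $\sigma$ starts at $\sigma_1$, is never raised by Step 1, and is doubled only when it is below $\max\{L,8\kappa\}$. It therefore never exceeds $\max\{\sigma_1,2L,16\kappa\}\le\sigma_{\max}-2\kappa$. This proves \eqref{eq:weights} and excludes an endless run of doublings.
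\end{proof}

\section{Worst-Case Iteration Complexity Analysis}

We measure iteration $k$ by the longer of its step and the preceding one,
\[
\rho_k\coloneqq\max\{\|v_{k-1}\|,\|v_k\|\}.
\]
The next lemma shows that $\rho_k$ is rarely large. The two subsections show that a small $\rho_k$ forces approximate stationarity.

\begin{lemma}\label{lem:count}
Under Assumptions~\ref{A1} and \ref{A2}, for each $\delta>0$ at most $C\delta^{-3}$ indices $k\ge2$ satisfy $\rho_k>\delta$.
\end{lemma}

\begin{proof}
Put $w_k=\sigma_k\|v_{k-1}\|^3$ and $E_k=48(f(p_k)-f_{\low})+3w_k\ge0$. Multiplied by $48$ and rearranged, the test \eqref{eq:test} for the accepted step reads
\[
E_k-E_{k+1}\ge w_k+w_{k+1}.
\]
The right-hand side is at least $\sigma_1\rho_k^3$. Thus $\sigma_1\sum_{k\ge2}\rho_k^3\le E_2\le E_1-w_1=\sigma_1C$, and the claim follows.
\end{proof}

\subsection{First-order analysis}

The gradient bound uses one more inequality, required only at accepted steps.

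\begin{assumption}\label{A3}
There are $L'\ge0$, $a\in(0,+\infty]$ and $b\in(0,1]$ such that, whenever $k\ge1$ and $\|v_k\|\le a$,
\[
b\,\|\grad f(p_{k+1})\|\le\|\grad f(p_k)+\hess f(p_k)[v_k]\|+\frac{L'}2\|v_k\|^2.
\]
\end{assumption}

\begin{remark}\label{rem:hyp}
Both first-order theorems of \cite{LSYZ} assume that
\[
\|\mathcal G(p_k,u)-\grad f(p_k)-\hess f(p_k)[u]\|\le\frac{L'}2\|u\|^2\qquad\text{for all $k$ and all } u\in\T_{p_k}\cM,
\]
in one of the following settings.
\begin{itemize}
\item[(i)] In \cite[Theorem 2]{LSYZ}, $\R=\exp$ and $\mathcal G(p_k,u)=\mathrm P_u^{-1}\grad f(\exp_{p_k}u)$. Here we put $a=+\infty$ and $b=1$.
\item[(ii)] In \cite[Theorem 3]{LSYZ}, $\mathcal G(p_k,u)=\nabla\hat f_k(u)$, and it is further assumed that $\|\nabla\hat f_k(u)\|\ge b\|\grad f(\R_{p_k}(u))\|$ for $\|u\|\le a$.
\end{itemize}
In either setting $\|v_k\|\le a$ implies $b\|\grad f(p_{k+1})\|\le\|\mathcal G(p_k,v_k)\|$. The triangle inequality then gives Assumption~\ref{A3} with the same constants.
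\end{remark}

\begin{theorem}\label{thm:first}
Let Assumptions~\ref{A1}, \ref{A2} and \ref{A3} hold, and put $\tau_0=L'/2+\theta+\sigma_{\max}$. For each $\epsilon>0$, the number of indices $k\ge3$ with $\|\grad f(p_k)\|>\epsilon$ is at most
\[
N_g(\epsilon)\coloneqq C\max\Big\{a^{-3},\Big(\frac{b\epsilon}{\tau_0}\Big)^{-\frac32}\Big\},
\]
where $a^{-3}=0$ if $a=+\infty$. In particular, if $\|\grad f(p_k)\|>\epsilon$ for $k=1,\dots,N$, then $N\le2+N_g(\epsilon)$.
\end{theorem}

\begin{proof}
Let $g$, $\B$ and $m$ belong to the accepted trial of iteration $k$. Since $\nabla m(v_k)=g+\B[v_k]+\sigma_{k+1}\|v_k\|v_k$, condition \eqref{eq:sub} gives $\|g+\B[v_k]\|\le(\theta+\sigma_{k+1})\rho_k^2$. By \eqref{eq:err} with $\sigma_k/\sigma\le2$, and then by \eqref{eq:weights},
\[
\|\grad f(p_k)+\hess f(p_k)[v_k]\|\le(\theta+\sigma_{k+1}+2\kappa)\rho_k^2\le(\theta+\sigma_{\max})\rho_k^2.
\]
If $\rho_k\le\delta\coloneqq\min\{a,(b\epsilon/\tau_0)^{1/2}\}$, Assumption~\ref{A3} now yields $\|\grad f(p_{k+1})\|\le\tau_0\rho_k^2/b\le\epsilon$. By Lemma~\ref{lem:count}, this covers all but at most $C\delta^{-3}=N_g(\epsilon)$ indices $k\ge2$.
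\end{proof}

Theorems 2 and 3 of \cite{LSYZ} assert the same bound on $N$ in the two settings of Remark~\ref{rem:hyp}, with $\tau=\tau_0+2(\kappa_g+\kappa_{\B})$ in place of $\tau_0$. Both follow, because $\tau\ge\tau_0$.

\subsection{Second-order analysis}

The eigenvalue bound holds for any retraction and does not use Assumption~\ref{A3}.

\begin{theorem}\label{thm:second}
Let Assumptions~\ref{A1} and \ref{A2} hold, and let \eqref{eq:sub2} be enforced. For each $\epsilon>0$, the number of indices $k\ge2$ with $\lambda_{\min}(\hess f(p_k))<-\epsilon$ is at most
\[
N_H(\epsilon)\coloneqq C\Big(\frac{\epsilon}{\sigma_{\max}+\theta}\Big)^{-3}.
\]
In particular, if $\lambda_{\min}(\hess f(p_k))<-\epsilon$ for $k=1,\dots,N$, then $N\le1+N_H(\epsilon)$.
\end{theorem}

\begin{proof}
Applying \eqref{eq:weyl}, \eqref{eq:sub2} and \eqref{eq:err} to the accepted trial, and then \eqref{eq:weights}, we get
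\[
\lambda_{\min}(\hess f(p_k))\ge-(\sigma_{k+1}+\theta+2\kappa)\rho_k\ge-(\sigma_{\max}+\theta)\rho_k.
\]
Now use Lemma~\ref{lem:count} with $\delta=\epsilon/(\sigma_{\max}+\theta)$.
\end{proof}

This implies \cite[Theorem 4]{LSYZ}, whose bound is $N\le2+C\,[\epsilon/(\sigma_{\max}+\theta+\kappa_{\B})]^{-3}$. Adding the two counts gives the simultaneous bound.

\begin{corollary}\label{cor:joint}
Let Assumptions~\ref{A1}, \ref{A2} and \ref{A3} hold, let \eqref{eq:sub2} be enforced, and let $\epsilon_g,\epsilon_H>0$. All but at most $2+N_g(\epsilon_g)+N_H(\epsilon_H)$ indices $k\ge1$ satisfy
\[
\|\grad f(p_k)\|\le\epsilon_g\qquad\text{and}\qquad\lambda_{\min}(\hess f(p_k))\ge-\epsilon_H.
\]
Hence such an iterate occurs within $\mathcal O(\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\})$ iterations.
\end{corollary}

\begin{proof}
An index that violates either inequality is $1$ or $2$, or is counted in Theorem~\ref{thm:first} or Theorem~\ref{thm:second}.
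\end{proof}

\begin{remark}\label{rem:example}
Since the counts are finite for every $\epsilon$, Theorem~\ref{thm:first} gives $\|\grad f(p_k)\|\to0$ and Theorem~\ref{thm:second} gives $\liminf_k\lambda_{\min}(\hess f(p_k))\ge0$. These are the limit statements of \cite[Corollaries 2--4]{LSYZ}. Those corollaries also assert that the tolerance is met at \emph{every} index beyond the complexity bound. That assertion is false, as the following example shows.

On $\cM=\mathbb R$ with $\R=\exp$, let $f(x)=-x^3/6+\max\{x-1,0\}^3/3$. This function is bounded below, and $f''(x)=|x-1|-1$ is $1$-Lipschitz. Use exact derivatives, $\theta=0$, $\sigma_1=3/2$, $v_0=1$ and $p_1=2^{-K}$ with $K\in\mathbb N$. By Theorem~\ref{thm:weights} with $L=1$ and $\kappa=0$, no trial is rejected, so $\sigma=3/2$ throughout. At $p_k=x\in(0,1]$ the model is
\[
m(u)=f(x)-\tfrac12x^2u-\tfrac12xu^2+\tfrac12|u|^3,
\]
and the step $v=x$ satisfies \eqref{eq:sub} and \eqref{eq:sub2}. With these steps $p_{K+1}=1$, where $|f'|=1/2$ and $f''=-1$. The index $K$ is arbitrary, whereas $C\le2-32f_{\low}$ for all $K$.
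\end{remark}

\section{Finite-Difference Approximations for Gradients and Hessians}

The preceding results apply to any approximations that satisfy \eqref{eq:err}. For completeness we check that such approximations can be computed from values of $f$. The formulas are those of \cite[Proposition 1 and Proposition 3, case 1]{LSYZ}. The verification is the usual Euclidean one (see \cite[Section 3]{DG}), applied to $\hat f_k$.

\begin{proposition}
Let Assumption~\ref{A2} hold and let $v_{k-1}\ne0$. Put $h=\|v_{k-1}\|/\sigma$, take an orthonormal basis $e_1,\dots,e_n$ of $\T_{p_k}\cM$, and define $g$ and $\B$ by
\[
\langle g,e_i\rangle=\frac{\hat f_k(he_i)-\hat f_k(-he_i)}{2h},\qquad
\langle\B[e_i],e_j\rangle=\frac{\hat f_k(he_i+he_j)-\hat f_k(he_i)-\hat f_k(he_j)+\hat f_k(0)}{h^2}.
\]
Then \eqref{eq:err} holds with $\kappa_g=L\sqrt n/(6\sigma_1^2)$ and $\kappa_{\B}=5(n+1)L/(6\sigma_1)$.
\end{proposition}

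\begin{proof}
Both quotients are linear in $\hat f_k$ and exact on quadratic polynomials. Their errors are therefore the same quotients of the remainder in Assumption~\ref{A2}. It follows that each coordinate of $g-\grad f(p_k)$ has modulus at most $Lh^2/6$. Likewise, the $(i,j)$ entry of $\B-\hess f(p_k)$ has modulus at most $(\|e_i+e_j\|^3+2)Lh/6$, which equals $10Lh/6$ for $i=j$ and is at most $5Lh/6$ otherwise. The norm of a symmetric matrix is at most its largest absolute row sum, so
\[
\|g-\grad f(p_k)\|\le\frac{\sqrt nL}{6}h^2,\qquad\|\B-\hess f(p_k)\|_{\op}\le\frac{5(n+1)L}{6}h.
\]
Since $\sigma\ge\sigma_1$ and $\sigma_k\ge\sigma_1$, these bounds imply \eqref{eq:err}.
\end{proof}

The two other Hessian formulas of \cite[Section 5]{LSYZ} are not revisited here.

\section{Conclusion}

The complexity of R-NMCR follows from three facts. A large weight is always accepted, the acceptance test is the decrease of a potential, and two consecutive short steps force approximate stationarity. Together they give the three bounds of \cite{LSYZ} under the original hypotheses, with constants that are no larger. They also bound the number of nonstationary iterates over the entire run, which yields the simultaneous first- and second-order guarantee.

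\end{document}
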